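# Choosing Before Learning: How Many Labels Does It Take to Pick a LoRA Block?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data is needed to know which block to tune? We study this question for rank-$r$ LoRA on $d\times d$ blocks. With signal energy $S$ and noise variance $\sigma^2$, learning a useful adapter can require order $n_0=\sigma^2rd/S$ labels. We show that choosing its block has a smaller threshold, $n_0/\log^2 r$.

For the choice between the value and output blocks of an attention layer with isotropic pooled inputs and Gaussian label noise, we determine the minimax regret up to constants. It is $S\min\{1,\sqrt{n_0/n}/\log(er)\}$, for $r\log^2(er)\lesssim d$ and an explicit range of sample sizes $n$ below $n_0$.

The threshold is a lower bound for any pair of linearized blocks satisfying a separation condition, even when the weights and the input distribution are known. The upper bound comes from a new estimator of rank-$r$ gradient sensitivity. It applies to any differentiable network whose per-example gradients have bounded second moments, and it runs in time quasi-polynomial in $r$.

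## 1 Introduction

Can the best place for an adapter be found without training it? LoRA (Hu et al., 2022) asks its user to decide which weight matrices receive a low-rank update. Training every candidate defeats the purpose of an inexpensive method, so the decision is usually made by convention or by a cheap score.

*LoRA in the Right Place* (Anonymous, under review) formalizes this decision as minimizing the downstream loss over placements. From first-order sensitivity bounds, its authors derive a data-agnostic ranking. The output and value blocks come before queries and keys, and weight norms help decide between the first two. Other proposals use activations or a small batch of gradients. These approaches leave open how much information about the task a reliable rule must use.

This paper answers that question with three results.

- **An upper bound for arbitrary networks (Theorem 2).** The first-order sensitivity of a block to rank-$r$ updates can be estimated within a fixed fraction of $S$ from $O(n_0/\log^2r)$ examples. Here $\sigma^2$ bounds the second moment of the per-example gradient, and nothing else is assumed about its distribution.
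- **A lower bound for every rule (Theorem 3).** Take two linearized blocks, each with a large well-conditioned part that the other cannot imitate. Below order $n_0/\log^2r$ noisy labels, every rule picks a substantially worse block with probability at least $0.4$ on some task. This applies, without linearization, to the value and output blocks of an attention layer with well-conditioned pooled inputs.
- **The minimax rate (Theorem 4).** For isotropic pooled inputs we obtain matching bounds on the regret. As $r$ grows, there are sample sizes at which a near-best block can be chosen for every task, while every learner achieves a vanishing share of the available gain on some task.

## 2 Related Works

**Adapter placement and rank.** AdaLoRA (Zhang et al., 2023) allocates rank during training, and PLoP (Hayou et al., 2025) chooses modules from feature norms. One controlled study found no benefit from allocating rank by scores measured on 500 examples (arXiv:2612.18087). Zeng & Lee (2024) and Conangla Planes (2026) bound the approximation error for a known target. Arunan (2026) studies the sample complexity of learning an adapter. We know of no earlier minimax analysis of the labels needed to choose its block.

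**Estimating without learning.** Kong & Valiant (2018) estimate the loss of the best unconstrained linear predictor with too few samples to find it. That is a quadratic functional, whereas a rank constraint produces a nonsmooth one. For nonsmooth functionals, we follow the method of approximation and moment matching (Lepski et al., 1999; Cai & Low, 2011; Valiant & Valiant, 2011; Wu & Yang, 2016).

The closest matrix result is by Thépaut & Verzelen (2021), building on Kong & Valiant (2017). They obtain an optimal $\log d$ improvement for estimating singular values under i.i.d. Gaussian noise, assuming that no singular value greatly exceeds the noise level. Their error is summed over all $d$ singular values, so it does not resolve the top $r\ll d$. Pelecanos et al. (2025) and Bakshi et al. (2026) obtain logarithmic savings for spectra of quantum states, the latter through Chebyshev moments and Efron–Stein decompositions.

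Theorem 2 works at the scale of the top $r$ singular values. It permits arbitrary dependence between entries, assumes only second moments, and needs no step that removes large singular values.

## 3 The Label Cost of Block Selection

We first define the problem and then state the bounds. Proofs of the theorems are in the appendix.

### 3.1 Problem Formulation

The letters $c,C$ and the relations $\lesssim,\asymp$ refer to absolute constants. Throughout,
$$\ell=\log(er),\qquad n_0=\sigma^2rd/S,\qquad \nu=\sigma^2d/n .$$

Let $\mathcal L_b(\Delta)$ be the population loss after adding $\Delta$ to block $b$. The **gain** of the block is
$$G_r(b)=\mathcal L_b(0)-\inf_{\operatorname{rank}\Delta\le r}\mathcal L_b(\Delta).$$
A **rule** receives $n$ independent labeled examples and returns a block $\hat b$. It may be randomized, and it knows the frozen model, the input distribution, $\sigma$ and $S$. Its **regret** is $\max_bG_r(b)-G_r(\hat b)$.

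Let $\Theta=-\frac12\nabla\mathcal L_b(0)$ have singular values $s_1\ge s_2\ge\cdots$. The **rank-$r$ sensitivity** is
$$K_r(\Theta)=\sum_{j\le r}s_j^2=\max\{\langle\Theta,\Delta\rangle^2:\operatorname{rank}\Delta\le r,\ \|\Delta\|_F=1\}.$$
If $\mathcal L_b(\Delta)=\mathcal L_b(0)-2\langle\Theta,\Delta\rangle+\|\Delta\|_F^2$, then $G_r(b)=K_r(\Theta)$. Any quadratic loss with a positive definite Kronecker-factored Hessian takes this form after a rank-preserving whitening.

**Attention model.** A layer with $H\ge2$ heads and width $d=Hk$ computes, at the class token,
$$f(X)=\sum_{h=1}^H O_hV_h^\top z_h(X).$$
Here $V_h,O_h\in\mathbb R^{d\times k}$ have rank $k$, and $z_h$ is the softmax-weighted average of the tokens in head $h$. The two candidate blocks are $V=[V_1,\dots,V_H]$ and $O=[O_1,\dots,O_H]$. The loss is squared error. A task in the class $\mathcal T(S)$ has labels
$$y=f(X)+\sum_hD_h^\top z_h(X)+N(0,\sigma^2I_d),\qquad \sum_h\|D_h\|_F^2\le S .$$

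**Assumption $A_\kappa$.** The vector $z=(z_1,\dots,z_H)$ satisfies $\kappa^{-1}I\preceq\mathbb Ezz^\top\preceq I$, and $\mathbb Ee^{\langle u,z\rangle^2/16}\le2$ for every unit vector $u$.

For example, $A_1$ holds after scaling when the heads average equally large disjoint windows of independent standard Gaussian tokens.

### 3.2 Bounds for Block Selection

**TL;DR.** *For isotropic pooled inputs, choosing between $V$ and $O$ takes order $n_0/\log^2r$ labels in the worst case. Learning the adapter takes at least order $n_0$.*

#### 3.2.1 A Toy Example

Put $\bar V_h=V_h(V_h^\top V_h)^{-1/2}$, and define $\bar O_h$ likewise. A value adapter changes $V_hO_h^\top$ by $Y_h\bar O_h^\top$, where $Y=[Y_1,\dots,Y_H]$ has the rank of the adapter. An output adapter changes it by $\bar V_hY_h^\top$.

Let $p=\lfloor H/2\rfloor k\in[d/3,d/2]$. Choose $P,Q\in\mathbb R^{d\times p}$ with orthonormal columns such that $P^\top V_h=Q^\top O_h=0$ for $h\le H/2$. Split a $p\times p$ matrix $M$ into column groups $M_h$ of width $k$, and set
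$$\iota_V(M)_h=PM_h\bar O_h^\top,\qquad \iota_O(M)_h=\bar V_hM_h^\top Q^\top\qquad(h\le H/2),$$
with zero in the remaining heads. Both maps are isometries. The first is a value change orthogonal to every output change, and the second has the reverse property.

**Proposition 1.** *Under $A_1$,*
$$G_r(V)=K_r([D_h\bar O_h]_h),\qquad G_r(O)=K_r([D_h^\top\bar V_h]_h).$$
*In particular, the task $D=\iota_V(M)+\iota_O(M')$ has gains $K_r(M)$ and $K_r(M')$.*

*Proof.* A value adapter has loss $\sigma^2d+\sum_h\|D_h-Y_h\bar O_h^\top\|_F^2$. Expand the square and apply the Eckart–Young theorem. The output block is symmetric. ∎

For $r\le p$, give $M$ exactly $r$ nonzero singular values, all equal to $\sqrt{S/(3r)}$, and take $M'=\sqrt{2S/(3p)}\,I$. The output block has the larger whitened gradient norm. Yet its gain is at most $2rS/d$, while the value block gains $S/3$. Swapping $M$ and $M'$ reverses the ranking with the same weights and inputs. A rule must therefore use labels to learn how the gradient's energy is spread over its singular values.

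#### 3.2.2 An Estimator for Arbitrary Networks

We allow a candidate to consist of $L$ matrices sharing a total rank $r$, such as all output blocks under AdaLoRA. Its gradient is then represented as a block-diagonal matrix. A single block is the case $L=1$.

**Theorem 2 (Estimating sensitivity).** *Let $\Gamma_1,\dots,\Gamma_n$ be i.i.d. real block-diagonal matrices with $L\le e^d$ blocks of size $d\times d$ and mean $\Theta$. Suppose that*
$$\|\Theta\|_F^2\le S,\qquad \mathbb E\langle\Gamma_1,M\rangle^2\le\sigma^2\|M\|_F^2\quad\text{for all }M.\tag{1}$$
*If $L\le r\le Ld$ and $n\le n_0$, there is an estimator, depending on the distribution only through $\sigma$ and $S$, with*
$$\mathbb E|\widehat K-K_r(\Theta)|\le CS\min\Big\{1,\frac1\ell\sqrt{\frac{n_0}n}\Big\}.$$

The estimator is built from products of per-example gradients. Write
$$M^\sharp=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad \Phi_\omega(M)=\tfrac12\operatorname{tr}\big(I-e^{i\omega M^\sharp}\big),$$
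so that $\Phi_\omega(\Theta)=\sum_j(1-\cos\omega s_j)$. Put $n'=n/2$ and draw $N\sim\operatorname{Poisson}(n')$. Let $\widehat\Phi_\omega$ be the average of
$$\tfrac12\operatorname{Re}\operatorname{tr}\Big(I-\prod_{t=1}^N\big(I+\tfrac{i\omega}{n'}\Gamma^\sharp_{\pi(t)}\big)\Big)\tag{2}$$
over $m$ independent uniformly random orders $\pi$. This is unbiased for $\Phi_\omega(\Theta)$. Appendix A recovers $K_r$ from it by a one-dimensional integral and a one-dimensional minimization.

At frequency $\omega=J/\sqrt\nu$, the variance bound for a single order grows like $e^{J^2}$. Averaging over orders reduces it to $e^{O(J)}$, which allows $J\asymp\log r$. The theorem uses $m=r^{O(\log r)}$ orders, each costing polynomial time. A single order gives the same bound with $\sqrt\ell$ in place of $\ell$.

#### 3.2.3 A Lower Bound for Every Rule

Consider a model $f_0$ in which tuning block $b\in\{1,2\}$ adds the function $\mathcal J_b\Delta$, linear in $\Delta$. Any linearized network has this form. Norms of functions are $L^2$ norms over the input distribution.

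Call the blocks **$\kappa$-separated at sample size $n$** if there are $P_b,Q_b\in\mathbb R^{d\times p}$, with $d/3\le p\le d$, such that the functions $g_b(M)=\mathcal J_b(P_bMQ_b^\top)$ satisfy:

1. $\|g_b(M)\|\le\|M\|_F$ for all $M$.
2. The squared distance from $g_b(M)$ to the range of $\mathcal J_{3-b}$ is at least $\|M\|_F^2/\kappa$.
3. With probability at least $0.99$, $\sum_{t\le n}|g_b(M)(X_t)|^2\le C_0n\|M\|_F^2$ for all $M$ and both $b$.

Here $C_0$ is a fixed, sufficiently large constant. The tasks are
$$y=f_0+g_1(M_1)+g_2(M_2)+N(0,\sigma^2I),\qquad \|M_1\|_F^2+\|M_2\|_F^2\le S,$$
again with squared loss.

**Theorem 3 (Cost of selection).** *Suppose the blocks are $\kappa$-separated at sample size $n$, with $r\le cd/\kappa^2$ and $n\le c\,n_0/(\kappa^2\ell^2)$. For every rule there is a task on which its regret is at least $S/(16\kappa)$ with probability at least $0.4$.*

Under $A_\kappa$, the blocks $V$ and $O$ are $\kappa$-separated for every $n\ge Hd$, and these tasks lie in $\mathcal T(S)$. The maps $\iota_V,\iota_O$ give conditions 1 and 2. Condition 3 follows from the sub-Gaussian covariance bound $\|\sum_t z(X_t)z(X_t)^\top\|\lesssim n+Hd$, which holds with probability $0.99$ (Vershynin, 2018, §4.6).

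#### 3.2.4 Value or Output: How Soon Can One Tell?

**Theorem 4 (Minimax regret).** *Assume $A_1$, $\ r\ell^2\le cd$, $\ S\le\sigma^2$ and $Hd\le n\le c\,n_0$.*

*(a) For the choice between $V$ and $O$,*
$$\inf_{\text{rules}}\ \sup_{\mathcal T(S)}\ \mathbb E[\text{regret}]\ \asymp\ S\min\Big\{1,\frac1\ell\sqrt{\frac{n_0}n}\Big\}.$$

*(b) For every algorithm that outputs a predictor of any form, there is a task with $G_r(O)=S$ on which its expected loss reduction is at most $3Sn/n_0$.*

Take $n=n_0/\ell$ within this range. Selection then has regret $O(S/\sqrt\ell)$ on every task. No learner can guarantee a loss reduction above $3S/\ell$, even when a rank-$r$ adapter could achieve $S$.

### 3.3 Comparison with Placement Heuristics

The gain is unchanged when $V$ is multiplied by a scalar and $O$ is divided by it. The norm effect reported by Anonymous (under review) therefore concerns training, rather than the best attainable loss. Our results are worst-case and do not contradict their rankings on particular benchmarks.

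They do limit what such rankings can guarantee. The toy example defeats every label-free score, and it defeats the whitened gradient norm even with unlimited data. Theorem 3 covers every use of a small pilot sample, including a pilot training run. A rule that succeeds below the threshold must rely on structure excluded by the theorem's hypotheses, or on a narrower class of tasks.

## 4 Conclusion

For the value and output blocks with isotropic pooled inputs, the label cost of block selection is $n_0/\log^2r$ up to constants. The lower bound extends to separated linearized blocks, and the upper bound extends to first-order sensitivity in arbitrary networks.

The logarithmic saving is asymptotic, and we have not optimized its constant. At small ranks, the practical message is that reliable selection already needs order $n_0$ labels. We leave open the exact rate for gains under non-Kronecker Hessians, and a fully polynomial-time estimator under (1) alone.

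## References

Anonymous. LoRA in the right place: Which block to tune in parameter-efficient fine-tuning? Under review.

Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680, 2026.

A. Bakshi, A. V. Singh, X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

G. Conangla Planes. How much rank does LoRA need? arXiv:2608.26052, 2026.

R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

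S. Hayou, N. Ghosh, B. Yu. PLoP: Precise LoRA placement for efficient finetuning of large models. arXiv:2506.20629, 2025.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*, 2011.

O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

*LoRA rank allocation from a searched mixture of three layer signals gives no gain over uniform rank: A controlled study.* arXiv:2612.18087, 2026.

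A. Pelecanos, X. Tan, E. Tang, J. Wright. Beating full state tomography for unentangled spectrum estimation. arXiv:2504.02785, 2025.

S. Thépaut, N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.

G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

Y. Zeng, K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

Q. Zhang et al. Adaptive budget allocation for parameter-efficient fine-tuning. *ICLR*, 2023.

## Appendix

## A Proof for Theorem 2

Write $n$ for $n'$, which changes $\nu$ by a factor of two. We have $S\le r\nu\le Ld\nu$, and we must show that the error is $O(\sqrt{Sr\nu}/\ell)$. Condition (1) implies $\|\Theta\|_F\le\sigma$, so we may assume $S\le\sigma^2$. It also holds for complex $M$, with $|\langle\Gamma,M\rangle|^2$ on the left. Until the last step, assume that all $N$ samples are available.

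### A.1 Variance of the shuffled product

**Lemma A.1.** *If $1\le J\le d$ and $0\le\omega\le J/\sqrt\nu$, then $\mathbb E\widehat\Phi_\omega=\Phi_\omega(\Theta)$ and*
$$\operatorname{Var}\widehat\Phi_\omega\lesssim L\nu^2\omega^4\big(e^{CJ}+e^{J^2}/m\big).$$

*Proof.* For a square-integrable function $F$ of a Poisson process with intensity $\lambda$, let $D_aF$ be the change caused by adding the point $a$. We use two facts from Last & Penrose (2011):
$$\operatorname{Var}F=\sum_{j\ge1}\frac1{j!}\int|\mathbb ED_{a_1}\cdots D_{a_j}F|^2\,d\lambda^j,\qquad \operatorname{Var}F\le\int\mathbb E|D_aF|^2\,d\lambda.\tag{A.1}$$

Generate a random order by giving each sample an independent uniform time in $[0,1]$. Let $W_{s,t}$ be the ordered product in (2) over times in $(s,t]$, and put $W=W_{0,1}$. Products over disjoint intervals are independent. Averaging over the Poisson number of factors gives
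$$\mathbb EW_{s,t}=e^{i\omega(t-s)\Theta^\sharp},\tag{A.2}$$
which proves unbiasedness.

Let $U$ be the average of $\frac12\operatorname{tr}(I-W)$ over all orders. Conditioning on the samples gives
$$\operatorname{Var}\widehat\Phi_\omega\le\operatorname{Var}U+\operatorname{Var}(\operatorname{tr}W)/m.$$

*One order.* We bound the second moment of the product as in analyses of Oja's algorithm (Jain et al., 2016). Condition (1) gives $\mathbb E(\Gamma^\sharp)^2\preceq\sigma^2dI$. Each factor $T=I+i\omega\Gamma^\sharp/n$ satisfies $T^*T=I+\omega^2(\Gamma^\sharp)^2/n^2$. Hence $\mathbb E\|W\|_F^2\le2Ld\,e^{\omega^2\nu}$. Since $\mathbb EW$ is unitary,
$$\mathbb E\|W-I\|_F^2\le2Ld(e^{\omega^2\nu}-1)+2\omega^2S\le4Ld\nu\omega^2e^{J^2}.$$

Adding a sample $a$ at time $t$ changes $\operatorname{tr}W$ by
$$\frac{i\omega}n\operatorname{tr}\big(a^\sharp(W_{t,1}W_{0,t}-I)\big),$$
where we used $\operatorname{tr}a^\sharp=0$. The product $W_{t,1}W_{0,t}$ has the law of $W$. The inequality in (A.1), together with (1), gives
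$$\operatorname{Var}(\operatorname{tr}W)\le\frac{2\omega^2\sigma^2}n\,\mathbb E\|W-I\|_F^2\le8L\nu^2\omega^4e^{J^2}.$$

*All orders.* Insert $a_1,\dots,a_j$ at independent uniform times. The $j$-fold difference replaces each inserted factor by $i\omega a_q^\sharp/n$. Taking expectations replaces the products between them by (A.2). Averaging over the insertion times then gives Duhamel's formula for the $j$-th derivative of the exponential. Thus
$$\mathbb ED_{a_1}\cdots D_{a_j}U=n^{-j}\,\nabla^j\Phi_\omega(\Theta)[a_1,\dots,a_j].$$
Derivatives are taken in the space of block-diagonal matrices and measured in Hilbert–Schmidt norm. Apply (A.1), using (1) in each argument:
$$\operatorname{Var}U\le\sum_{j\ge1}\frac{(\sigma^2/n)^j}{j!}\|\nabla^j\Phi_\omega(\Theta)\|^2\le\frac{\sigma^2}n\,\mathbb E\|\nabla\Phi_\omega(\Theta+Z)\|^2 .$$
Here $Z$ is block-diagonal with independent circular complex Gaussian entries of variance $\sigma^2/n$. The last step replaces $j!$ by $(j-1)!$ and uses orthogonality of monomials under the complex Gaussian measure (Bargmann, 1961).

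For complex $M$, the Hermitian part of $iM^\sharp$ is $-(\operatorname{Im}M)^\sharp$. Therefore $\|e^{i\omega M^\sharp}\|_{\rm op}\le e^{\omega\|\operatorname{Im}M\|_{\rm op}}$, whatever the real part of $M$. Since $\nabla\Phi_\omega(M)[a]=-\frac{i\omega}2\operatorname{tr}(a^\sharp(e^{i\omega M^\sharp}-I))$,
$$\|\nabla\Phi_\omega(M)\|\le\omega\|e^{i\omega M^\sharp}-I\|_F\le\sqrt2\,\omega^2\|M\|_F\,e^{\omega\|\operatorname{Im}M\|_{\rm op}} .$$

Because $L\le e^d$, the variable $\|\operatorname{Im}Z\|_{\rm op}$ has mean $O(\sqrt\nu)$. It has Gaussian concentration with variance proxy $\nu/d$, so
$$\mathbb Ee^{4\omega\|\operatorname{Im}Z\|_{\rm op}}\le e^{CJ+8J^2/d}\le e^{C'J}.$$
Also $(\mathbb E\|\Theta+Z\|_F^4)^{1/2}\lesssim S+Ld\nu\lesssim Ld\nu$. By Cauchy–Schwarz, $\operatorname{Var}U\lesssim L\nu^2\omega^4e^{CJ}$. ∎

### A.2 Smoothing the rank constraint

Let $\xi$ have density proportional to $(\sin(x/4)/x)^4$. This density is even and is $O((1+|x|)^{-4})$. Its characteristic function $\chi$ vanishes outside $[-1,1]$. Put $\tau_0=\sqrt{S/r}$, and for $\delta>0$ define
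$$\psi_\tau(s)=(s^2-\tau^2)_+,\qquad h_\tau(s)=\mathbb E\psi_\tau(s+\delta\xi)-\mathbb E\psi_\tau(\delta\xi),$$
$$\widetilde K=\min_{0\le\tau\le2\tau_0}\Big(r\tau^2+\sum_jh_\tau(s_j)\Big).$$

**Lemma A.2.** *If $\delta\le\tau_0$, then $|\widetilde K-K_r(\Theta)|\lesssim r\delta\tau_0$.*

*Proof.* The function $h_\tau$ is even, convex and zero at the origin, so it is nonnegative. Jensen's inequality gives $h_\tau\ge\psi_\tau-C\delta^2$. Keeping only the terms $j\le r$ shows that $\widetilde K\ge K_r-Cr\delta^2$.

For the upper bound, choose $\tau^2=s_r^2+\delta\tau_0\le2\tau_0^2$. For $j\le r$,
$$\tau^2+h_\tau(s_j)\le\max(\tau^2,s_j^2)+C(\delta s_j+\delta^2).$$
Since $\sum_{j\le r}s_j\le r\tau_0$, these terms sum to at most $K_r+Cr\delta\tau_0$.

It remains to show that $h_\tau(s)\lesssim(\delta/\tau_0)s^2$ for $0\le s\le s_r$. The other terms then sum to $O(S\delta/\tau_0)=O(r\delta\tau_0)$.

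Suppose first that $s\ge\tau/2$. Let $u=\tau-s_r\ge\delta\tau_0/(2\tau)$ and $Y=(\delta|\xi|-u)_+$. The tail of $\xi$ gives $\mathbb EY\lesssim\delta^3/u^2$ and $\mathbb EY^2\lesssim\delta^3/u$. As $u\le\tau$,
$$h_\tau(s)\le\mathbb E(2\tau Y+Y^2)\lesssim\tau\delta^3/u^2\lesssim\tau^3\delta/\tau_0^2\lesssim(\delta/\tau_0)s^2 .$$

Now suppose that $s\le\tau/2$. As a distribution, $\psi_\tau''$ equals $2\cdot\mathbf 1_{|x|>\tau}$ plus masses $2\tau$ at $\pm\tau$. Hence $h_\tau''\lesssim(\delta/\tau)^3\le\delta/\tau_0$ on $[0,\tau/2]$, using $\tau^2\ge\delta\tau_0\ge\delta^2$. Integrate twice from $0$. ∎

### A.3 The estimator

Take $J=c\ell$ and $\delta=\sqrt\nu/J$. For small $c$ we have $J\le d$. If $J<1$ or $\delta>\tau_0$, the estimate $0$ already meets the required bound. Assume otherwise.

Write $\psi_\tau(s)=s^2-\tau^2+(\tau^2-s^2)_+$. The last term has Fourier transform
$$w_\tau(\omega)=4(\sin\omega\tau-\omega\tau\cos\omega\tau)/\omega^3,\qquad |w_\tau(\omega)|\le8\tau/\omega^2.$$
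Fourier inversion gives
$$\sum_jh_\tau(s_j)=\|\Theta\|_F^2-\frac1\pi\int_0^{1/\delta}w_\tau(\omega)\chi(\delta\omega)\Phi_\omega(\Theta)\,d\omega .$$
In this formula, replace $\Phi_\omega$ by $\widehat\Phi_\omega$, and replace $\|\Theta\|_F^2$ by
$$\lim_{\omega\to0}2\widehat\Phi_\omega/\omega^2=n^{-2}\sum_{t\ne t'}\langle\Gamma_t,\Gamma_{t'}\rangle.$$
Define $\widehat K$ as the resulting version of $\widetilde K$, clipped to $[0,S]$.

Take $m=\lceil e^{J^2}\rceil$. Apply Lemma A.1, with Fatou's lemma for the limit at $0$. The expected supremum over $\tau\le2\tau_0$ of the error in the objective is at most a constant times
$$(\tau_0/\delta)\,\nu\sqrt L\,e^{CJ}\le r\delta\tau_0\cdot J^2e^{CJ}/\sqrt r\lesssim r\delta\tau_0 ,$$
where we used $L\le r$ and took $c$ small. With Lemma A.2, the total error is $O(r\delta\tau_0)=O(\sqrt{Sr\nu}/\ell)$. The same calculation with $m=1$ and $J=c\sqrt\ell$ gives the single-order bound.

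Finally, output $0$ if $N>2n$. This event has probability at most $e^{-n/3}$. From $\delta\le\tau_0$ and $S\le\sigma^2$ we get $n\ge rd/J^2\gtrsim\ell$. The event therefore contributes $O(S/\ell)\le O(\sqrt{Sr\nu}/\ell)$. ∎

## B Proof for Theorem 3

### B.1 Indistinguishable spectra

A *spike of energy $x$* is a matrix $\sqrt x\,uv^\top$, with $u,v$ independent and uniform on $\{\pm p^{-1/2}\}^p$. Given a finitely supported measure $e$ on $[0,\beta]$, let $M(e)$ be the independent sum of:

- $\operatorname{Poisson}(e(\{x\})/x)$ spikes of energy $x$, for each $x>0$;
- a matrix with independent $N(0,e(\{0\})/p^2)$ entries.

Then $\mathbb E\|M(e)\|_F^2$ equals the total mass $|e|$. Adding measures corresponds to adding independent matrices. In this appendix, $Z$ is a standard real Gaussian $p\times p$ matrix.

**Lemma B.1.** *Suppose $e_+$ and $e_-$ have equal moments of orders $0,\dots,J$, and $\alpha=\beta/(\rho^2p)\le1/4$. Then*
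$$\operatorname{TV}\big(M(e_+)+\rho Z,\ M(e_-)+\rho Z\big)\le(|e_+|/\beta)\,\alpha^{J+1}.$$

*Proof.* Suppose first that neither measure charges $0$. Pad the intensities $e_\pm(dx)/x$ with spikes of zero energy until both have the same mass $\Lambda$. Each matrix is now a sum of $\operatorname{Poisson}(\Lambda)$ spikes, with energies drawn from a law $\pi_\pm$.

Replace the spikes one at a time. The other spikes are independent additive noise, which cannot increase total variation. The distance is therefore at most $\Lambda$ times the distance for a single spike plus $\rho Z$.

Let $L_\pm$ be the single-spike likelihood ratios relative to $\rho Z$. The likelihood ratios of Gaussian shifts by $M$ and $M'$ have inner product $e^{\langle M,M'\rangle/\rho^2}$. Expanding the exponential, with $u'$ an independent copy of $u$,
$$\|L_+-L_-\|_2^2=\sum_{j\ge1}\frac{(\mathbb E\langle u,u'\rangle^{2j})^2}{(2j)!\,\rho^{4j}}\Big(\int x^j\,d(\pi_+-\pi_-)\Big)^2\le\sum_{j\ge1}\Big(\frac{\int x^j\,d(\pi_+-\pi_-)}{(\rho^2p)^j}\Big)^2.\tag{B.1}$$
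We used $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/p^j$ and $((2j-1)!!)^2\le(2j)!$. The integrals vanish for $j\le J$ and are otherwise at most $|e_+|\beta^{j-1}/\Lambda$ in absolute value. Sum the geometric series and use $\operatorname{TV}\le\frac12\|L_+-L_-\|_2$.

In general, translate both measures by $\epsilon>0$, which preserves the equality of moments. As $\epsilon\downarrow0$, the spikes of energy $\epsilon$ converge in law to the Gaussian component, by the central limit theorem. Total variation is lower semicontinuous under weak convergence. ∎

### B.2 Reduction from labeled data

Set $\rho^2=\sigma^2/(2C_0n)$. Given the inputs, the labels minus $f_0$ equal $\mathcal A(M_1,M_2)+N(0,\sigma^2I)$ for a linear map $\mathcal A$. On the event in condition 3, $\rho^2\mathcal A\mathcal A^\top\preceq\sigma^2I$. The labels can then be simulated from $(M_1+\rho Z_1,M_2+\rho Z_2)$ by applying $\mathcal A$ and adding independent Gaussian noise.

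Suppose that independent random matrices $M^+,M^-$ satisfy
$$\operatorname{TV}(M^++\rho Z,\ M^-+\rho Z)\le10^{-3}.\tag{B.2}$$
Assign them to the two blocks in uniformly random order. The data distributions for the two orders are within $0.012$ in total variation. Hence **every rule picks the block holding $M^-$ with probability at least $0.49$.**

From now on, $J=\lceil\ell\rceil$ and $c_1=1/(6000C_0)$. Since $\rho^2p\ge\nu/(6C_0)$, Lemma B.1 gives (B.2) for moment-matched measures whenever
$$\beta\le c_1\nu\quad\text{and}\quad|e_\pm|\le r\beta.\tag{B.3}$$

### B.3 The two tasks

Let $r\ge r_0$, a large constant. Put $\eta=c'/\kappa^2$ with $c'$ small, $a=S/(2r)$ and $\beta=2J^2a/\eta$. Markov's polynomial inequality states that $\|q'\|_\infty\le(2J^2/\beta)\|q\|_\infty$ on $[0,\beta]$ when $\deg q\le J$. Thus $|q(a)-q(0)|\le\eta\|q\|_\infty$.

By Hahn–Banach and Carathéodory, there are finitely supported positive measures $\mu',\mu''$ on $[0,\beta]$, of combined mass at most $\eta$, such that $q(a)-q(0)=\int q\,d(\mu'-\mu'')$ for all these $q$. Writing $\delta_x$ for a point mass, set
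$$e_+=\tfrac S4(\delta_a+\mu''),\qquad e_-=\tfrac S4(\delta_0+\mu').$$
These measures have matching moments. They satisfy (B.3), because the bound on $n$ says that $S\le cr\nu/(\kappa^2\ell^2)$.

Write $M^+=M(e_+)=A+R_+$ and $M^-=M(e_-)=B+R_-$. Here $A$ is a sum of $\operatorname{Poisson}(r/2)$ spikes of energy $a$, the matrix $B$ is Gaussian, and $\mathbb E\|R_\pm\|_F^2\le\eta S/4$.

Let $\mathcal C_b$ be the set of unit vectors in $\{\mathcal J_b\Delta:\operatorname{rank}\Delta\le r\}$, and define the seminorm
$$\|g\|_b=\sup_{v\in\mathcal C_b}|\langle v,g\rangle|\le\|g\|.$$
Optimizing the scale of $\Delta$ shows that the task with regression function $f_0+g$ has $G_r(b)=\|g\|_b^2$.

We first check that neither block can use $B$. Consider the half-spaces $\{w:\langle v,w\rangle>0\}$, $v\in\mathcal C_b$, in the range of $\mathcal J_b$. Membership is the sign of a quadratic polynomial in the $2rd$ adapter parameters, so the class has VC dimension $O(rd)$ (Goldberg & Jerrum, 1995). The standard Gaussian measure of the symmetric difference of two half-spaces is their angle divided by $\pi$. By Haussler's (1995) packing bound, $\mathcal C_b$ has $\epsilon$-nets of size $(C/\epsilon)^{O(rd)}$. Condition 1 and Dudley's inequality now give, for all $b,b'$,
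$$\mathbb E\|g_{b'}(B)\|_b\lesssim\sqrt{Srd}/p\lesssim\sqrt{Sr/d}.$$

Given its number $N$ of spikes, $\|A\|_F^2$ has mean $aN$ and variance at most $2a^2N^2/p^2$. By the Chebyshev and Markov inequalities, the following hold together with probability at least $0.95$:

- $\operatorname{rank}A\le r$;
- $\|A\|_F^2$ and $\|B\|_F^2$ lie in $[S/8,3S/8]$;
- $\zeta:=\|R_+\|_F+\|R_-\|_F+\max_{b,b'}\|g_{b'}(B)\|_b\le C(\sqrt\eta+\sqrt{r/d})\sqrt S$.

For small $c,c'$, these imply $\zeta\le\|A\|_F/(16\kappa)$ and $\|M^+\|_F^2+\|M^-\|_F^2\le S$.

Suppose block 1 holds $M^+$. Put $g=g_1(A)$, and let $\Pi$ project onto the range of $\mathcal J_2$. Then $\sqrt{G_r(1)}\ge\|g\|-\zeta$ and $\sqrt{G_r(2)}\le\|\Pi g\|+\zeta$. Conditions 1 and 2 give
$$G_r(1)-G_r(2)\ge\frac{\|A\|_F^2}\kappa-4\zeta\|A\|_F-\zeta^2\ge\frac{\|A\|_F^2}{2\kappa}\ge\frac S{16\kappa}.$$
The other order is symmetric. With probability at least $0.44$, the task is admissible, it has this gap, and the rule picks the worse block. Averaging yields a fixed task as claimed.

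For $r<r_0$, let $M^+$ be one spike of energy $S/4$ and let $M^-=0$. Then (B.1) gives (B.2) when $c$ is small. The same argument applies with $\zeta=0$. ∎

## C Proof for Theorem 4

### C.1 Upper bound in (a)

Put $R=y-f(X)$. The matrices $[z_hR^\top\bar O_h]_h$ and $[Rz_h^\top\bar V_h]_h$ are unbiased for the two matrices in Proposition 1.

The inner product of either with $M$ has the form $\langle R,T^\top z\rangle$, where $\|T\|_F=\|M\|_F$. Sub-Gaussianity gives $\mathbb E|T^\top z|^4\lesssim\|T\|_F^4$, and the same holds for the stacked matrix $D$. So (1) holds with $\sigma^2+CS\lesssim\sigma^2$ in place of $\sigma^2$.

Apply Theorem 2 with $L=1$ and choose the block with the larger estimate. The regret is at most the sum of the two estimation errors.

### C.2 Lower bound in (a)

Put
$$a=S/(8r),\qquad \beta=c_1\nu,\qquad \gamma=\sqrt{\beta/a-1}\,/J.$$
Since $n\le cn_0$, we have $\beta\ge8a$. Hence $\gamma\ge1/J$ and $\gamma\asymp\ell^{-1}\sqrt{n_0/n}$.

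If $\gamma>1$ or $r<r_0$, apply Theorem 3 with the smaller energy $\min\{S,cr\nu/\ell^2\}\gtrsim S$. This gives regret $\gtrsim S$. Assume from now on that $\gamma\le1$ and $r\ge r_0$.

*An approximation bound.* We claim that $\varphi(x)=(1-2a/x)_+$ has uniform distance $\gtrsim\gamma$ on $[a,\beta]$ from the polynomials of degree at most $J$.

Substitute $x=a+(\beta-a)\sin^2\theta$, and define the acute angle $\theta_*$ by $\sin\theta_*=1/(\gamma J)\le1/\sqrt7$. Then $\varphi$ becomes
$$F(\theta)=\Big(1-\frac2{1+(\gamma J\sin\theta)^2}\Big)_+ .$$
This function is $\gamma J$-Lipschitz and vanishes on $[0,\theta_*]$. Its derivative is at least $\gamma J/5$ on $(\theta_*,2\theta_*)$.

Suppose a trigonometric polynomial $T$ of degree at most $2J$ has $\|T-F\|_\infty=\epsilon\le\gamma$. Convolving $F$ with a Jackson kernel gives $T_1$ of degree at most $2J$, with $\|T_1-F\|_\infty\lesssim\gamma$ and $\|T_1'\|_\infty\le\gamma J$. Bernstein's inequality says that differentiation multiplies the uniform norm by at most the degree (DeVore & Lorentz, 1993). Applying it to $T-T_1$, and then to $T'$, gives $\|T''\|_\infty\lesssim\gamma J^2$.

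Compare the second differences of $F$ and $T$ at $\theta_*$, with step $t\le\theta_*$:
$$\gamma Jt/5\le4\epsilon+C\gamma J^2t^2 .$$
As $\theta_*\ge1/J$, we may take $t=c/J$. This gives $\epsilon\gtrsim\gamma$ and proves the claim.

*The two tasks.* By duality, there are finitely supported probability measures $\mu_\pm$ on $[a,\beta]$ with equal moments through order $J$ and $\int\varphi\,d(\mu_+-\mu_-)\gtrsim\gamma$. Let $M^\pm$ be $M(ra\mu_\pm)$ plus $r$ independent spikes of energy $2a$. Condition (B.3) holds, and the added spikes cannot increase total variation. So (B.2) holds.

With high probability, each matrix has at most $3r$ spikes, of which at most $r$ have energy above $2a$. Its $r$ largest spike energies then sum to
$$2ra+\sum_j(x_j-2a)_+ .$$
The last sum has mean $ra\int\varphi\,d\mu_\pm$. Both this sum and the total spike energy, whose mean is $3ra$, have standard deviation at most
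$$\sqrt{\beta ra}\lesssim\gamma ra\cdot J/\sqrt r.$$
This is an arbitrarily small multiple of $\gamma ra$ when $r_0$ is large.

A $p\times N$ matrix of independent signs divided by $\sqrt p$, with $N\le3r$, has all singular values in $1\pm C\sqrt{r/d}$ with probability at least $0.999$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the left and right spike vectors. The nonzero squared singular values of $M^\pm$ then equal the spike energies up to a factor $1\pm C\sqrt{r/d}$. Since $r\ell^2\le cd$ and $\gamma\ge1/J$, this relative error is a small multiple of $\gamma$.

Consequently, with probability at least $0.95$,
$$K_r(M^+)-K_r(M^-)\gtrsim\gamma ra\asymp\gamma S,\qquad \|M^+\|_F^2+\|M^-\|_F^2\le8ra=S .$$
By Proposition 1, $K_r(M^+)$ and $K_r(M^-)$ are the gains of the two blocks. Section B.2 now gives expected regret $\gtrsim\gamma S$ on some task.

### C.3 Proof of (b)

Take $D=\iota_O(M)$. Let the first $r$ rows of $M$ have independent uniform entries $\pm\sqrt v$, with $v=S/(rp)$, and let the other rows be zero. Then $G_r(O)=S$.

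A predictor $f+\hat g$ reduces the loss by $2\langle\hat g,g_O(M)\rangle-\|\hat g\|^2$. The map $g_O$ is an isometry under $A_1$. So the conditional expectation of this reduction, given the data, is at most $\|\mathbb E[M\mid\text{data}]\|_F^2$.

Fix one entry and reveal all the others, which can only increase its mean squared posterior expectation. Given the inputs, its sign is observed through a Gaussian channel with signal-to-noise ratio $\lambda$, where $\mathbb E\lambda=vn/\sigma^2$. The mutual information is at most $\lambda/2$. By Pinsker's inequality, the squared posterior mean of the sign has expectation at most $\lambda$.

Summing over the $rp$ entries bounds the average loss reduction by
$$rp\,v^2n/\sigma^2=S^2n/(\sigma^2rp)\le3Sn/n_0 .$$
Some fixed $M$ does no better than this average. ∎
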